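# The Central Limit Theorem and the Law of the Iterated Logarithm under Local Conditions, by One-Sided Chaining

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the CLT and the LIL of Andersen, Giné, Ossiander and Zinn for empirical processes whose $L_2$ increments and weak-$L_2$ local moduli are controlled by a Gaussian distance. Their envelope and other hypotheses are unchanged, and the CLT includes triangular arrays. The proof uses no adaptive truncation, symmetrization or majorizing measure theorem.

## 1. Introduction

Let $\mathscr F$ be a class of measurable functions on $(S,\mathscr S)$ with finite envelope $F=\sup_{f\in\mathscr F}|f|$, and let $X_i$ be independent observations with law $P$. Ossiander (1987) proved that $n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P)$ converges in law in $\ell^\infty(\mathscr F)$ when the $L_2$-bracketing entropy integral of $\mathscr F$ is finite. Andersen, Giné, Ossiander and Zinn (1988), hereafter AGOZ, replaced entropy by domination by a Gaussian distance, and measured the brackets in weak $L_2$. Their main results, Theorems 4.1, 4.4 and 5.1 of that paper, are Theorems 4.1, 4.3 and 5.1 below.

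The original proof has two substantial parts. First, the majorizing measure theorem of Talagrand (1987) turns the Gaussian hypothesis into a system of finite approximations. Second, chaining is combined with the adaptive truncation of Bass (1985) and Ossiander (1987). Each chain is stopped, at a level depending on the observation, when a bracket becomes too wide. The resulting three sums are estimated by Bernstein's inequality and an inequality for order statistics. The proof in van der Vaart and Wellner (1996, Theorem 2.11.11) has the same two parts. For other treatments of bracketing see Ledoux and Talagrand (1989), Pollard (2002) and Talagrand (2005, Theorem 2.7.10).

We replace each part by a short lemma.

The first observation is that an upper bound on a supremum needs only the upper tails of the links. The upper envelopes $u_q$ of a decreasing sequence of subclasses satisfy $u_q-u_{q-1}\le0$. Centered sums of independent nonpositive variables have subgaussian upper tails, however large the summands are (see Maurer 2003). So for $L_2$ brackets there is nothing to truncate. For weak-$L_2$ brackets we chain along
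$$v_q=f_q\vee(u_q-b_q),$$
where $f_q$ belongs to the $q$-th subclass and $b_q=2^{-q}b$. The link $v_q-v_{q-1}$ is at most $b_{q-1}$, and it differs from $f_q-f_{q-1}$ by a function which is small in $L_1$. One scalar inequality then bounds its Laplace transform (Lemma 2.2). Decreasing upper brackets occur in Massart (2007, Theorem 6.8), together with a stopping rule. We have not found them used to dispense with that rule.

The second observation is that the subclasses may be random. We observe the index in Gaussian noise of size $b_q$ and take balls around its least squares estimates (Lemma 2.1). The key estimate (2.3) is a dyadic form of the area identity of Zadik (2026, Proposition 2.3) and Pathak and Zhivotovskiy (2026a). Zadik (2026) and Pathak and Zhivotovskiy (2026b) use that identity to prove the majorizing measure theorem, and [19] gives a related Bayesian proof of subgaussian comparison. Here it yields the chain directly, with no prior, minimax argument or passage to partitions. Chaining with relative entropy in place of union bounds appears in Audibert and Bousquet (2007) and Zhou, Tian and Liu (2023). Expressing information through estimation errors goes back to Duncan (1970).

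Section 2 contains the two lemmas and states the classical facts that we quote. Section 3 combines the lemmas into one inequality, from which we obtain the CLT in Section 4 and the LIL in Section 5.

We write $Pf=\int f\,dP$, $e_P(f,g)=(P(f-g)^2)^{1/2}$ and $\Lambda^P_{2,\infty}(f)=(\sup_{t>0}t^2P\{|f|>t\})^{1/2}$. The closed ball of a pseudometric $\rho$ is $B_\rho(f,\varepsilon)$. Observations are coordinates on a product space. A star denotes outer measure or the least measurable majorant; recall that $\mu^*\{h>t\}=\mu\{h^*>t\}$. No measurability of suprema is assumed.

## 2. Preliminaries

### (a) Gaussian Processes and Random Chains

Let $G$ be a centered Gaussian process on a set $T$, with bounded paths. Put $d_G(s,t)=(E(G(s)-G(t))^2)^{1/2}$. All diameters refer to $d_G$. For nonempty $A\subset T$ let
$$w(A)=\sup\Big\{E\max_{t\in A'}G(t):A'\subset A\text{ finite and nonempty}\Big\}.$$
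Let $\omega(\delta)$ be the supremum of $w(A)$ over the sets of diameter at most $\delta$, and let $\kappa(\delta)$ be the least number of such sets that partition $T$.

We use the following classical consequences of the integrability of Gaussian suprema and of Sudakov's inequality (Ledoux and Talagrand 1991, Sects. 3.1 and 3.3). The numbers $w(T)$ and $\kappa(\delta)$ are finite. If the paths are also $d_G$-uniformly continuous, then
$$\omega(\delta)\to0\quad\text{and}\quad\delta^2\ln\kappa(\delta)\to0\qquad\text{as }\delta\to0.\tag{2.1}$$

**2.1. Lemma.** *Let $b>0$, $b_q=2^{-q}b$ and $N\ge1$. There are probability measures $Q$ and $Q_t$, $t\in T$, on a common space, random sets $T=A_0\supset A_1\supset\dots\supset A_N$ on that space taking finitely many values, and numbers $H_q(t)\ge0$, such that for every $t\in T$:*

(i) *$t\in A_N$, $Q_t$-a.s.;*

(ii) *$Q_t\xi\le H_q(t)+\ln Qe^{\xi}$ for $1\le q\le N$ and every real function $\xi$ of $(A_{q-1},A_q)$;*

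(iii) $\displaystyle\sum_{q=1}^N\big(b_qH_q(t)+b_q^{-1}Q_t(\operatorname{diam}A_q)^2\big)\le56\,(w(T)+b).$

*Proof.* Write $w=w(T)$. Take a finite $b_N$-net $T_0\subset T$ whose points are at positive distances from each other. Identify $T_0$ with a subset of some $\mathbb R^l$ so that $G$ on $T_0$ has the law of $s\mapsto\langle\gamma,s\rangle$, with $\gamma$ standard normal. Choose $J\ge1$ with $(\operatorname{diam}T)^2\le b\,b_{-J}$, and fix $z_{-J}\in T_0$.

Our space has coordinates $y_q\in\mathbb R^l$ for $-J<q\le N$, and positive integers $k_q$ for $1\le q\le N$. Let $z_q$ be the point of $T_0$ nearest to $y_q$, with ties broken in a fixed order, and set
$$A_q=\{s\in T:\ d_G(s,z_p)\le k_pb_p\ \text{ for }1\le p\le q\}.$$
Since $T$ is bounded, these sets take finitely many values. Given $t$, choose $\bar t\in T_0$ within $b_N$ of $t$ and put $r_q=|z_q-\bar t|$. With independent copies $\gamma_q$ of $\gamma$, define the measures by
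$$\begin{aligned}
Q_t:&\quad y_q=\bar t+b_q\gamma_q,&&k_q=1+\lceil r_q/b_q\rceil;\\
Q:&\quad y_q=z_{q-1}+b_q\gamma_q,&&Q\{k_q=k\}=2^{-k},
\end{aligned}\tag{2.2}$$
where under $Q$ the $k_q$ are independent of each other and of the $\gamma_q$. Under $Q_t$ we have $d_G(t,z_q)\le b_N+r_q\le k_qb_q$, which is (i).

For $\beta>0$ let
$$M(\beta)=E\max_{s\in T_0}\Big(\langle\gamma,s-\bar t\rangle-\frac{|s-\bar t|^2}{2\beta}\Big),\qquad\text{so that }0\le M(\beta)\le w.$$
The maximum is attained at the point of $T_0$ nearest to $\bar t+\beta\gamma$. Using the maximizer for $\beta=b_q$ as a candidate for $\beta=2b_q$ gives $M(b_{q-1})\ge M(b_q)+Q_tr_q^2/(4b_q)$. Hence, by telescoping,
$$\sum_{-J<q\le N}Q_tr_q^2/b_q\le4w.\tag{2.3}$$
Also $r_{-J}^2/b_{-J}\le b$. Since $k_q^2\le8+2r_q^2/b_q^2$ under $Q_t$,
$$\sum_{q=1}^Nb_q\,Q_tk_q^2\le8(w+b).\tag{2.4}$$

On the coordinates of index at most $q$, the measure $Q_t$ has a density $\theta_q$ with respect to $Q$. By (2.2), $Q_t$-a.s.,
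$$\ln\theta_q=\sum_{-J<p\le q}\frac{|y_p-z_{p-1}|^2-|y_p-\bar t|^2}{2b_p^2}+\ln2\sum_{p=1}^qk_p.$$
Under $Q_t$ the vector $y_p-\bar t$ is centered and independent of $z_{p-1}$. Therefore
$$H_q(t):=Q_t\ln\theta_q=\sum_{-J<p\le q}\frac{Q_tr_{p-1}^2}{2b_p^2}+\ln2\sum_{p=1}^qQ_tk_p.$$
Jensen's inequality gives $Q_t(\xi-\ln\theta_q)\le\ln Q_t(e^\xi/\theta_q)\le\ln Qe^\xi$, which is (ii).

Finally, $\sum_{q\ge p}b_q\le2b_p$, so (2.3) and (2.4) give
$$\sum_{q=1}^Nb_qH_q(t)\le2\sum_{-J<p\le N}\frac{Q_tr_{p-1}^2}{b_{p-1}}+2\sum_{p=1}^Nb_pQ_tk_p\le24(w+b).$$
As $\operatorname{diam}A_q\le2k_qb_q$, the other terms in (iii) sum to at most $32(w+b)$ by (2.4). ∎

### (b) A Lemma on One-Sided Links

Let $X_1,\dots,X_n$ be independent with laws $P_1,\dots,P_n$, and put
$$\mu=\sum_{i=1}^nP_i,\qquad\nu_m(f)=\sum_{i=1}^m\big(f(X_i)-P_if\big),\quad m\le n.$$
Note that $\mu^*=\sum_iP_i^*$. Measurable majorants are taken with respect to $\mu$. For a nonempty class $A\subset\mathscr L_1(\mu)$ define
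$$\sigma(A)^2=\sup_{f,g\in A}\mu(f-g)^2\ \vee\ \sup_{f\in A,\,t>0}t^2\mu^*\Big\{\sup_{g\in A}|g-f|>t\Big\}.$$
This quantity increases with $A$. Fix an element $f_A\in A$ and, for $b>0$, set
$$u_A=\Big(\sup_{f\in A}f\Big)^*,\qquad\Delta_A=\Big(\sup_{f\in A}|f-f_A|\Big)^*,\qquad v_{A,b}=f_A\vee(u_A-b).$$
Then, $\mu$-a.e.,
$$u_A-b\le v_{A,b}\le u_A,\qquad0\le v_{A,b}-f_A\le(\Delta_A-b)_+.\tag{2.5}$$
Moreover,
$$\mu(\Delta_A-b)_+=\int_b^\infty\mu\{\Delta_A>t\}\,dt\le\sigma(A)^2/b.\tag{2.6}$$

**2.2. Lemma.** *If $\emptyset\ne B\subset A$ and $\sigma(A)<\infty$, then $D=v_{B,b/2}-v_{A,b}$ satisfies*
$$E\exp\big(\nu_n(D)/b\big)\le\exp\big(7\sigma(A)^2/b^2\big).$$

*Proof.* By (2.5), $D\le u_B-u_A+b\le b$ a.e. On $(-\infty,1]$ the function $\psi(x)=e^x-1-x$ is 2-Lipschitz and at most $x^2$. Comparing $\psi(x)$ with $\psi(y\wedge1)$ gives
$$\psi(x)\le y^2+2|x-y|\qquad\text{for }x\le1,\ y\in\mathbb R.$$
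Take $x=D/b$ and $y=(f_B-f_A)/b$. We have $\mu y^2\le\sigma(A)^2/b^2$, and (2.5) and (2.6) give $\mu|x-y|\le3\sigma(A)^2/b^2$. By independence and $\ln z\le z-1$,
$$\ln E\exp\big(\nu_n(D)/b\big)\le\mu\,\psi(D/b)\le7\sigma(A)^2/b^2.\qquad∎$$

### (c) Weak Convergence

Maps $Y_n$ into $\ell^\infty(\mathscr F)$ *converge in law* to a Radon probability $\Gamma$ if $E^*\Phi(Y_n)\to\int\Phi\,d\Gamma$ for all bounded continuous $\Phi$. This holds for some $\Gamma$ provided that the finite dimensional distributions converge and that, for each $\varepsilon>0$, there is a finite partition of $\mathscr F$ into classes $\mathscr H$ with
$$\limsup_n{\Pr}^*\Big\{\max_{\mathscr H}\sup_{f\in\mathscr H}|Y_n(f)-Y_n(f_{\mathscr H})|>\varepsilon\Big\}<\varepsilon\tag{2.7}$$
(van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6).

We also use a fact about real variables $\xi_{nj}$ that are independent within rows. If $\sum_j\Pr\{|\xi_{nj}|>t\}\to0$ for all $t>0$, and $\sum_j\xi_{nj}-c_n$ converges in law for some constants $c_n$, then the limit is normal, possibly degenerate (Gnedenko and Kolmogorov 1954, §§25–26).

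## 3. The Basic Inequality

We keep the notation of Section 2(b).

**3.1. Theorem.** *Let $G$ be a centered Gaussian process with bounded paths on a nonempty class $\mathscr H\subset\mathscr L_1(\mu)$, and let $b>0$. Assume that*
$$\sigma(A)\le(\operatorname{diam}A)\vee(b/n)\qquad\text{for all nonempty }A\subset\mathscr H.\tag{3.1}$$
*Then for each $x\ge1$, outside an event of probability at most $2e^{-x}$,*
$$\max_{m\le n}\sup_{f\in\mathscr H}|\nu_m(f-f_{\mathscr H})|\le\sum_{i=1}^n\big(\Delta_{\mathscr H}(X_i)-b\big)_++C\Big(w(\mathscr H)+bx+\frac{\sigma(\mathscr H)^2}{b}\Big),\tag{3.2}$$
*where $C$ is a universal constant.*

*Proof.* It suffices to bound $\nu_m(f-f_{\mathscr H})$ from above outside an event of probability $e^{-x}$, since the same argument applies to $-\mathscr H$.

Choose $N$ with $n<2^N\le2n$ and apply Lemma 2.1 to $T=\mathscr H$. The measures $Q$ and $Q_f$ act on the sets $A_q$ and leave the sample fixed. Put $v_q=v_{A_q,b_q}$ and $\sigma_q=\sigma(A_q)$. Only finitely many sets occur, so we may discard the null events on which (2.5) fails or a majorant is infinite at a sample point. For $1\le q\le N$ let
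$$\xi_{qm}=\frac{\nu_m(v_q-v_{q-1})}{b_{q-1}}-\frac{7\sigma_{q-1}^2}{b_{q-1}^2},\qquad K_m=\sum_{q=1}^N2^{-q}\,Qe^{\xi_{qm}},$$
with $\xi_{qm}=0$ when $A_q$ is empty.

*The links.* The sequence $K_m$ is a finite positive combination of exponentials of martingales, so it is a submartingale. Lemma 2.2 gives $EK_n\le1$. By Doob's inequality, $\max_{m\le n}K_m\le e^x$ outside an event of probability at most $e^{-x}$.

Fix a sample outside this event, and fix any $f\in\mathscr H$ and $m\le n$. Then $\ln Qe^{\xi_{qm}}\le x+q$, so Lemma 2.1(ii) gives
$$Q_f\,\nu_m(v_q-v_{q-1})\le2b_q\big(H_q(f)+x+q\big)+7\,Q_f\sigma_{q-1}^2/b_{q-1}.\tag{3.3}$$

*The two ends.* By (2.5),
$$\nu_m(v_0-f_{\mathscr H})\le\sum_{i=1}^n\big(\Delta_{\mathscr H}(X_i)-b\big)_+.\tag{3.4}$$
Under $Q_f$ we have $f\in A_N$ a.s. Hence $f-v_N\le b_N$, and
$$v_N-f\le b_N+(f_{A_N}-f)^2/b_N+(\Delta_{A_N}-b_N)_+\qquad\mu\text{-a.e.}$$
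We use the first bound at the sample points and integrate the second, using (2.6). Since $nb_N\le b$, this gives
$$\nu_m(f-v_N)\le2b+2\sigma_N^2/b_N.\tag{3.5}$$

*Summation.* Apply $\nu_m$, and then $Q_f$, to the identity
$$f-f_{\mathscr H}=(v_0-f_{\mathscr H})+\sum_{q=1}^N(v_q-v_{q-1})+(f-v_N).$$
By (3.3)–(3.5),
$$\nu_m(f-f_{\mathscr H})\le\sum_{i=1}^n\big(\Delta_{\mathscr H}(X_i)-b\big)_++2b+2\sum_{q=1}^Nb_q\big(H_q(f)+x+q\big)+7\sum_{q=0}^N\frac{Q_f\sigma_q^2}{b_q}.$$
Here $\sigma_0=\sigma(\mathscr H)$. For $q\ge1$, (3.1) and $b/n\le2b_q$ give $\sigma_q^2\le(\operatorname{diam}A_q)^2+4b_q^2$. Now (3.2) follows from Lemma 2.1(iii), $\sum_{q\ge1}b_q=b$ and $\sum_{q\ge1}qb_q=2b$. ∎

Below we apply this theorem to multiples $c\mathscr H$ of a class, assigning to $cf$ the Gaussian variable $G(f)$. Diameters and $w$ are then unchanged.

## 4. The Central Limit Theorem

### (a) Triangular Arrays

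Let $X_{n1},\dots,X_{nn}$ be independent with laws $P_{n1},\dots,P_{nn}$. Let $a_n>0$ and
$$Y_n(f)=a_n^{-1}\sum_{j=1}^n\big(f(X_{nj})-P_{nj}f\big).$$

**4.1. Theorem.** *Let $\mathscr F\subset\bigcap_{n,j}\mathscr L_1(P_{nj})$ have finite envelope $F$. Let $G$ be a centered Gaussian process on $\mathscr F$ with bounded, $d_G$-uniformly continuous paths, and let $\rho\le d_G$ be a pseudometric. Assume that:*

(i) *the finite dimensional distributions of $Y_n$ converge weakly;*

(ii) *$\sum_jP_{nj}^*\{F>ta_n\}\to0$ for all $t>0$;*

(iii) *$a_n^{-2}\sum_jP_{nj}(f-g)^2\le\rho(f,g)^2$ for all $n$ and all $f,g\in\mathscr F$;*

(iv) *for all $n$, $f\in\mathscr F$ and $\varepsilon>0$,*
$$\sup_{t>0}t^2\sum_jP_{nj}^*\Big\{\sup_{g\in B_\rho(f,\varepsilon)}|f-g|>ta_n\Big\}\le\varepsilon^2.$$

*Then $Y_n$ converges in law in $\ell^\infty(\mathscr F)$ to a Gaussian Radon measure.*

*Proof.* The paths of $Y_n$ are bounded, because $F$ is finite and $|P_{nj}(f-g)|\le a_n\operatorname{diam}\mathscr F$. By (ii) and Section 2(c), applied to linear combinations, the limits in (i) are Gaussian. It remains to check (2.7).

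Fix $0<\delta<1/e$ and partition $\mathscr F$ into $\kappa(\delta)$ classes $\mathscr H$ of diameter at most $\delta$. With $\mu=\sum_jP_{nj}$, conditions (iii) and (iv) give $\sigma(A/a_n)\le\operatorname{diam}A$ for every nonempty $A\subset\mathscr F$. Apply Theorem 3.1 to each class $\mathscr H/a_n$ with
$$x=\ln(\kappa(\delta)/\delta),\qquad b=\delta/\sqrt x.$$
If $F^*(X_{nj})\le ba_n/2$ for all $j$, the sum in (3.2) vanishes a.s. for every $\mathscr H$. Therefore
$${\Pr}^*\Big\{\max_{\mathscr H}\sup_{f\in\mathscr H}|Y_n(f)-Y_n(f_{\mathscr H})|>C\big(\omega(\delta)+2\delta\sqrt x\big)\Big\}\le2\delta+\sum_jP_{nj}^*\{F>ba_n/2\}.$$
The last sum tends to $0$ as $n\to\infty$, by (ii). By (2.1), $\omega(\delta)+2\delta\sqrt x\to0$ as $\delta\to0$. This proves (2.7). ∎

**4.2. Remark.** Definition 2.8 of AGOZ describes the limit, in parentheses, as centered. The limit is centered exactly when the limits in (i) are, which is automatic in the i.i.d. case below. For arrays the hypotheses do not force it. Take $\mathscr F=\{f\}$ and $a_n=1$, and let $f(X_{nj})$ equal $n$ with probability $n^{-2}$ and $0$ otherwise. Then (i)–(iv) hold and $Y_n(f)\to-1$ in probability.

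### (b) I.I.D. Observations

Let $G_P$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$. A class is *$P$-pregaussian* if $G_P$ has a version on it with bounded, $d_{G_P}$-uniformly continuous paths.

**4.3. Theorem.** *Let $\mathscr F\subset\mathscr L_2(P)$ have finite envelope $F$, and let $\sup_{f\in\mathscr F}|Pf|<\infty$. Assume that:*

(i) *$t^2P\{F^*>t\}\to0$ as $t\to\infty$;*

(ii) *$\mathscr F$ is $P$-pregaussian;*

(iii) *for some centered Gaussian process $G$ with bounded, $d_G$-uniformly continuous paths,*
$$\Lambda^P_{2,\infty}\Big(\Big[\sup_{g\in B_{d_G}(f,\varepsilon)}|f-g|\Big]^*\Big)\le\varepsilon\qquad\text{for all }f\in\mathscr F,\ \varepsilon>0.$$

*Then $n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P)$ converges in law in $\ell^\infty(\mathscr F)$ to $G_P$.*

*Proof.* Take $G$, $G_P$ and a standard normal variable $\eta$ to be independent, and set $G'(f)=G(f)+G_P(f)+\eta\,Pf$. Then $d_{G'}^2=d_G^2+e_P^2$, and $G'$ has bounded, $d_{G'}$-uniformly continuous paths. Theorem 4.1 applies with $P_{nj}=P$, $a_n=n^{1/2}$ and $\rho=d_{G'}$. Its condition (i) is the multivariate CLT, which also identifies the limit. ∎

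## 5. The Law of the Iterated Logarithm

Let $Lx=1\vee\ln x$ and $L_2x=L(Lx)$. Put
$$a_n=(nL_2n)^{1/2},\qquad\phi(r)=r\,(L_2r^{-1})^{1/2},\qquad\phi(0)=0.$$
The functions $\phi$ and $y\mapsto y^2/L_2y$ are continuous and increasing. For i.i.d. $X_i$ with law $P$, let $U_n=a_n^{-1}\sum_{i\le n}(\delta_{X_i}-P)$.

**5.1. Theorem.** *Let $\mathscr F\subset\mathscr L_2(P)$ have finite envelope $F$, and let $\sup_{f\in\mathscr F}|Pf|<\infty$. Let $G$ be a centered Gaussian process on $\mathscr F$ with bounded paths, and let $\rho$ be a pseudometric. Assume that:*

(i) *$P^*(F^2/L_2F)<\infty$;*

(ii) *$\rho\vee e_P\le\phi(d_G)$;*

(iii) *$\Lambda^P_{2,\infty}\big([\sup_{g\in B_\rho(f,\varepsilon)}|f-g|]^*\big)\le\varepsilon$ for all $f\in\mathscr F$ and $\varepsilon>0$.*

*Then $(U_n)$ is a.s. bounded in $\ell^\infty(\mathscr F)$. If the paths of $G$ are also $d_G$-uniformly continuous, then $(U_n)$ is a.s. relatively compact.*

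*Proof.* Fix $\delta>0$ and a nonempty class $\mathscr H\subset\mathscr F$ of diameter at most $\delta$. Let $n=2^k$, $\mu=nP$ and $\lambda=L_2n$. We apply Theorem 3.1 to $\mathscr H/(2a_n)$ with
$$b=\phi(\delta)/\lambda,\qquad x=2\lambda.$$
By (ii) and (iii), every nonempty $A\subset\mathscr H$ satisfies
$$\sigma\big(A/(2a_n)\big)\le\phi(\operatorname{diam}A)/(2\sqrt\lambda).$$
For large $n$ and $r\ge b/n$ we have $L_2r^{-1}\le L_2(n^2)\le4\lambda$, that is, $\phi(r)\le2\sqrt\lambda\,r$. Since $\phi$ is increasing, (3.1) follows. We also have $\sigma(\mathscr H/(2a_n))^2/b\le\phi(\delta)$, and $e^{-x}=O(k^{-2})$. By the Borel–Cantelli lemma, a.s. for all large $k$,
$$\frac1{2a_n}\max_{m\le n}\sup_{f\in\mathscr H}|\nu_m(f-f_{\mathscr H})|\le\sum_{i=1}^nW_{ni}+C\big(\omega(\delta)+3\phi(\delta)\big),\tag{5.1}$$
where $W_{ni}=(\Delta_{\mathscr H}(X_i)/(2a_n)-b)_+$. Note that $W_{ni}\le F^*(X_i)/a_n$ a.s., and that $\sum_iEW_{ni}\le\phi(\delta)$ by (2.6).

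*The sum in (5.1).* Put $p_n=nP(1\wedge F^*/a_n)^3$. We first show that $\sum_kp_{2^k}<\infty$. Given $y>0$, let $j\ge0$ be the least integer with $a_{2^j}\ge y$. Then $a_{2^k}\ge2^{(k-j)/2}y$ for $k\ge j$, so
$$\sum_{k\ge0}2^k(1\wedge y/a_{2^k})^3\le5\cdot2^j\le5+10\,y^2/L_2y.$$
For the last step, if $j\ge1$ and $m=2^{j-1}$, then $y^2/L_2y\ge a_m^2/L_2a_m\ge m$. Taking $y=F^*$, integrating and using (i) proves the summability.

Now let $V_{ni}=W_{ni}\wedge1$. The probability that $V_{ni}\ne W_{ni}$ for some $i\le n$ is at most $p_n$. By independence and the Cauchy–Schwarz inequality,
$$\begin{aligned}
E\Big(\sum_i(V_{ni}-EV_{ni})\Big)^4&\le16\sum_iEV_{ni}^4+3\Big(\sum_iEV_{ni}^2\Big)^2\\
&\le16p_n+3\Big(\sum_iEV_{ni}\Big)\Big(\sum_iEV_{ni}^3\Big)\le\big(16+3\phi(\delta)\big)p_n.
\end{aligned}$$
Markov's inequality and the Borel–Cantelli lemma show that, a.s., $\sum_iW_{ni}\le2\phi(\delta)$ for all large $k$.

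*Conclusion.* For $n/2<m\le n$ we have $a_n\le2a_m$. Partition $\mathscr F$ into finitely many classes $\mathscr H$ of diameter at most $\delta$. Then (5.1) gives, with a universal constant $C'$,
$$\limsup_m\ \max_{\mathscr H}\sup_{f\in\mathscr H}|U_m(f)-U_m(f_{\mathscr H})|\le C'\big(\omega(\delta)+\phi(\delta)\big)\quad\text{a.s.}\tag{5.2}$$
By the Hartman–Wintner LIL, each of the finitely many real sequences $U_m(f_{\mathscr H})$ is a.s. bounded. Each $U_m$ belongs to $\ell^\infty(\mathscr F)$, so (5.2) with $\delta=1$ proves the first assertion.

If the paths of $G$ are uniformly continuous, the right side of (5.2) tends to $0$ along $\delta=1/l$, $l\in\mathbb N$. Thus, a.s., for each $\varepsilon>0$ the sequence $(U_m)$ is eventually within $\varepsilon$ of a bounded subset of a finite dimensional subspace. It is therefore totally bounded in $\ell^\infty(\mathscr F)$, hence relatively compact. ∎

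## References

1. Andersen, N.T., Giné, E., Ossiander, M., Zinn, J.: The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. Probab. Theory Relat. Fields **77**, 271–305 (1988)
2. Audibert, J.-Y., Bousquet, O.: Combining PAC-Bayesian and generic chaining bounds. J. Mach. Learn. Res. **8**, 863–889 (2007)
3. Bass, R.F.: Law of the iterated logarithm for set-indexed partial sum processes with finite variance. Z. Wahrscheinlichkeitstheor. verw. Geb. **70**, 591–608 (1985)
4. Duncan, T.E.: On the calculation of mutual information. SIAM J. Appl. Math. **19**, 215–220 (1970)
5. Gnedenko, B.V., Kolmogorov, A.N.: Limit distributions for sums of independent random variables. Addison-Wesley 1954
6. Ledoux, M., Talagrand, M.: Comparison theorems, random geometry and some limit theorems for empirical processes. Ann. Probab. **17**, 596–631 (1989)
7. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Springer 1991
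8. Massart, P.: Concentration inequalities and model selection. (Lect. Notes Math. Vol. 1896) Springer 2007
9. Maurer, A.: A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. **4**, Art. 15 (2003)
10. Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. **15**, 897–919 (1987)
11. Pathak, R., Zhivotovskiy, N.: Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714 (2026a)
12. Pathak, R., Zhivotovskiy, N.: A remark on the majorizing measures theorem for general processes. arXiv:2606.03973 (2026b)
13. Pollard, D.: Maximal inequalities via bracketing with adaptive truncation. Ann. Inst. H. Poincaré Probab. Stat. **38**, 1039–1052 (2002)
14. Talagrand, M.: Regularity of Gaussian processes. Acta Math. **159**, 99–149 (1987)
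15. Talagrand, M.: The generic chaining. Springer 2005
16. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. Springer 1996
17. Zadik, I.: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321 (2026)
18. Zhou, R., Tian, C., Liu, T.: Stochastic chaining and strengthened information-theoretic generalization bounds. J. Franklin Inst. **360** (2023)
19. Information, estimation and the sub-Gaussian comparison theorem. Preprint, arXiv:2612.31552 (2026)
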